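# ON THE BEST GEOMETRIC RATE OF A QUASI-NEWTONIAN FAMILY WITH PREDETERMINED ROTATING DIRECTIONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Starting from an algorithm of Bass [2], Frey and Turi [1] proposed a family of quasi-Newtonian methods which update the approximate inverse Hessian $B_k$ in $N$ directions per cycle. One direction, the step, is imposed by the method. The other $p=N-1$ are rotated through the space. They state that in dimension $L$ the operators $B_k$ converge geometrically, but they give no factor. We determine the worst-case factor of the cyclic sweep, and show how little any other predetermined rotation can gain.

For $m\ge2$ and $\kappa\ge1$ let $\theta=\theta(m,\kappa)\in(0,\pi/m]$ be the root of

$$m\tan\frac\theta2\,\cot\frac{m\theta}2=1-\frac1\kappa ,\qquad\text{and put}\qquad q(m,\kappa)=\cos^2\theta .\tag{1}$$

The root is unique, since the left side decreases from 1 to 0. For $m\ge3$, $-\log q$ lies between two absolute multiples of $1/(\kappa m^2)$.

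Let $L>2p$, and let $\kappa$ bound the condition number of the Hessian at the minimizer. Our results concern *regular* runs, defined in Chapter 2. These include all superlinearly convergent runs with bounded $B_k^{\pm1}$ and uniformly independent directions.

* The cyclic coordinate sweep has worst-case factor exactly $q(\lceil L/p\rceil,\kappa)$. This is attained by a $C^\infty$ function arbitrarily close to a quadratic (Theorem 4).
* If $L$ is large and $L\ge3p$, every predetermined sequence of directions has worst-case factor at least $q(\lfloor L/p\rfloor,\kappa)^{1+O(L^{-1/3})}$, uniformly in $p$ and $\kappa$ (Theorem 5). The sequence need not be periodic or drawn from a basis. Thus, when $p$ divides $L$, the cyclic sweep is asymptotically optimal, including the constant in the exponent.
* The same coordinate blocks drawn at random give, almost surely, a factor at most $1-1/(\kappa\lceil L/p\rceil)$ (Theorem 6).

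So the best predetermined rotation needs of the order of $\kappa(L/p)^2$ cycles per digit of $B_k$ in the worst case, and a random one needs $O(\kappa L/p)$.

Extra difference directions were also studied by Byrd, Schnabel and Shultz [4]. The closest rates known to us are upper bounds for updates which do not use the step. Random and greedy directions give factors of the type $1-p/(\kappa L)$ [5, 6, 7], and Theorem 6 only adapts their argument. Cyclic coordinates without the step lead to the Gauss–Seidel iteration. This can be much slower than its random version for ill-conditioned matrices [9], but for fixed $\kappa$ Oswald [8] showed that it needs only $O(\log^2L)$ sweeps per digit. By Theorem 4, including the step raises this to order $L$, even when the Hessian at the minimizer is the identity.

Two ideas are borrowed. Projections can turn a vector slowly with little loss of length; see [10], and compare the worst-case rates under persistent excitation in [11]. Prescribing a run first and fitting a function to it afterwards is the technique of [12, 13].

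Chapter 2 reduces the family to products of projections, and Chapter 3 shows which products occur in actual runs. The remaining chapters treat cyclic, arbitrary and random directions in turn.

## 2. The family and products of projections

Throughout, $p\ge1$ and $L>2p$. Unmarked norms and the sign $\perp$ are Euclidean, and $\langle x,y\rangle_H=x^THy$. The letter $C$ denotes positive constants independent of the cycle number.

A *schedule* is a sequence $D_0,D_1,\dots$ of $p$-dimensional subspaces of $\mathbb R^L$, each with an orthonormal basis. Cycle $k$ takes the step $s_k=-B_k\nabla f(x_k)$ to $x_{k+1}=x_k+s_k$. Its directions are $d_1=s_k$ and the basis vectors of $D_k$, scaled to any lengths in $(0,K\|s_k\|]$ with $K$ fixed.

We take the gradient differences at $x_k$. Let $\tilde A$ be a linear map with $\tilde Ad_i=\nabla f(x_k+d_i)-\nabla f(x_k)$. The update of [1] is $B_{k+1}=U_N+V_N$, where $U_0=0$, $V_0=B_k$, and

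$$a_i=d_i-U_{i-1}\tilde Ad_i,\quad v_i=\tilde Aa_i,\quad U_i=U_{i-1}+\frac{a_ia_i^T}{a_i^Tv_i},\quad V_i=V_{i-1}-\frac{V_{i-1}v_iv_i^TV_{i-1}}{v_i^TV_{i-1}v_i}.\tag{2}$$

Write $G_k=B_k^{-1}$ and $S_k=D_k+\mathbb Rs_k$. If $\tilde A$ is symmetric positive definite, then (2) is the block DFP update, which has the known form [5]

$$G_{k+1}-\tilde A=Q(G_k-\tilde A)Q^T.\tag{3}$$

Here $Q$ projects onto $S_k^\perp$ along $\tilde AS_k$, and it is orthogonal for $\langle\cdot,\cdot\rangle_{\tilde A^{-1}}$. To check (3), change variables so that $\tilde A=I$. Then $B_{k+1}$ is the identity on $S_k$ and the Schur complement of $B_k$ on $S_k^\perp$. The inverse of this complement is the compression of $G_k$.

Let $x^*$ be a minimizer near which $\nabla^2f$ is Lipschitz, let $A=\nabla^2f(x^*)$ be positive definite, and put $H=A^{-1}$. Let $\sigma_k>0$ be the sine of the angle between $s_k$ and $D_k$. An infinite run is *regular* if the $B_k$ are positive definite, the $B_k$ and $G_k$ are bounded, and

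$$\big(\|x_k-x^*\|\,\sigma_k^{-j}\big)^{1/k}\to0\qquad\text{for every fixed } j.\tag{4}$$

Its *factor* is $\limsup\|B_k-H\|^{1/k}$. This is the same in all the norms used in [1].

Let $Q_k$ be the $H$-orthogonal projection onto $S_k^\perp$, and put $\Pi_{n,j}=Q_{n-1}\cdots Q_j$.

*Theorem 1.* On a regular run there are matrices $F_j$ with $\|F_j\|^{1/j}\to0$ such that

$$G_n-A=\Pi_{n,0}(G_0-A)\Pi_{n,0}^T+\sum_{j<n}\Pi_{n,j+1}F_j\Pi_{n,j+1}^T .\tag{5}$$

*Proof.* Put $h=\|x_k-x^*\|$. For fixed $\tilde A$, the result of (2) does not change when the $d_i$ are normalized. The matrix of normalized directions has least singular value at least $\sigma_k/\sqrt2$. Hence $\tilde A$ can be chosen with $\|\tilde A-A\|\le Ch/\sigma_k$.

Run (2) with $A$ in place of $\tilde A$. All vectors and matrices in it are then bounded. The denominators are the squared $A$-distance of $d_i$ from the span of its predecessors and the squared $B_k$-distance of $Ad_i$ from the span of its predecessors. Both are at least $\sigma_k^2/C$.

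Since (2) has a fixed number of operations, replacing $A$ by $\tilde A$ changes its result by at most $Ch\sigma_k^{-j}$, with $j=j(N)$, once this quantity is small. The same holds for the inverses. By (3) and (4), $F_k=G_{k+1}-A-Q_k(G_k-A)Q_k^T$ has the required size. Iteration gives (5), q.e.d.

## 3. Construction of runs along a prescribed path

Fix a schedule and a positive definite $A=H^{-1}$. A *path* is a sequence of nonzero vectors $r_0,r_1,\dots$ such that $r_{k+1}\perp D_k$ and

$$\gamma_k=\frac{\langle r_k,r_{k+1}\rangle_H}{\|r_k\|_H\|r_{k+1}\|_H}\ne0 .\qquad\text{Put}\quad \Gamma_n=\prod_{k<n}\gamma_k^2 .$$

The path is *steerable* if for each $k$ either $r_k\not\perp D_k$ or $r_{k+1}=r_k$. In the first case put $\tau_k=\|\bar r_k\|/\|r_k\|$, where $\bar r_k$ is the Euclidean projection of $r_k$ onto $D_k$. In the second case put $\tau_k=1$.

For $0<\varepsilon<\lambda_{\min}(A)$, call a problem $(f,x_0,B_0)$ *$\varepsilon$-close* if $f\in C^\infty$, $\nabla f(0)=0$, $\nabla^2f(0)=A$, and each of

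$$\sup\|\nabla^2f-A\|,\qquad\sup\|\nabla^3f\|,\qquad\|x_0\|,\qquad\|G_0-A\|$$

is at most $\varepsilon$.

*Theorem 2.* For every steerable path and every such $\varepsilon$ there is a constant $C$ with the following properties.

(a) Some $\varepsilon$-close problem has a regular, $Q$-superlinearly convergent run with $\sigma_n\ge\tau_n$ and $\Gamma_n/C\le\|B_n-H\|\le C\Gamma_n$ for all $n$.

(b) For each $n\ge1$, some $\varepsilon$-close problem has $\|x_{n+1}\|\ge\Gamma_n\|x_n\|/C>0$.

*Proof.* First, we choose the imposed direction. Given a symmetric positive definite $\tilde A$, put

$$\beta_k(\tilde A)=\frac{r_{k+1}^T\tilde A^{-1}r_k}{r_{k+1}^T\tilde A^{-1}r_{k+1}},\qquad z=\tilde A^{-1}\big(r_k-\beta_k(\tilde A)r_{k+1}\big).$$

Then $z\perp r_{k+1}$. Since $L\ge p+2$, there is a unit vector $y$ orthogonal to $D_k$ and to $r_{k+1}$ with $z\in D_k+\mathbb Ry$. Put $u=y$ if $r_{k+1}=r_k$, and otherwise put $u=y-(r_k^Ty)\bar r_k/\|\bar r_k\|^2$. Then $\|u\|\le1/\tau_k$ by Bessel's inequality.

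The space $S=D_k+\mathbb Ru$ contains $z$ and is orthogonal to $r_{k+1}$. With $Q$ formed from $S$ and $\tilde A$ as in (3), we therefore have

$$u\perp r_k,\qquad\sin\angle(u,D_k)\ge\tau_k,\qquad Qr_k=\beta_k(\tilde A)\,r_{k+1}.\tag{6}$$

Second, we construct steps and local Hessians backwards. Fix a small $\lambda_0>0$. Choose lengths $t_0,t_1,\dots>0$ successively, with $t_{k+1}\le t_k/4$. Every smallness requirement below bounds some $t_k$ in terms of its predecessors and the given data, with finitely many requirements for each $k$. So they can all be met.

Given $n$, put $A_n=A$ and take $s_n$ of length $t_n$ parallel to $Hr_n$. For $k=n-1,\dots,0$, take $u$ from (6) with $\tilde A=A_{k+1}$, and put $s_k=t_ku/\|u\|$ and

$$A_k=\tilde A+\tilde As_kb^T+bs_k^T\tilde A,\qquad b=\frac{\tilde As_{k+1}}{s_k^T\tilde As_k}-\frac{s_k^T\tilde As_{k+1}}{2(s_k^T\tilde As_k)^2}\tilde As_k .\tag{7}$$

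As long as $A/2\preceq A_{k+1}\preceq2A$, we have $\|A_k-A_{k+1}\|\le Ct_{k+1}/t_k$. For small enough lengths, induction gives

$$A_ks_k=A_{k+1}(s_k+s_{k+1}),\qquad\|A_k-A\|\le\sqrt{t_{k+1}},\qquad A/2\preceq A_k\preceq 2A.\tag{8}$$

For (a), let $n\to\infty$ along a diagonal subsequence. The bound on the angle makes $Q$ continuous in the data. We thus obtain infinite sequences $A_k,s_k$ with $\|s_k\|=t_k$ which satisfy (6)–(8).

Third, we construct the function. Put

$$x_k=-\sum_{j\ge k}s_j,\qquad\varphi_k(x)=\tfrac12(x-x_{k+2})^TA_{k+1}(x-x_{k+2}).$$

By (8), $\nabla\varphi_k(x_k)=-A_ks_k$ and $\nabla\varphi_k(x_{k+1})=\nabla\varphi_{k+1}(x_{k+1})$. Let $\chi$ be smooth, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. With $R_k=\tau_kt_k/8$ and $R_{-1}=\infty$, define

$$f(x)=\varphi_0(x)+\sum_{k\ge0}\chi(\|x\|/R_k)\big(\varphi_{k+1}(x)-\varphi_k(x)\big).\tag{9}$$

The coefficients of $\varphi_{k+1}-\varphi_k$ are $O(\sqrt{t_{k+2}})$. We may therefore require that all derivatives of the $k$th term up to order $k+3$ be bounded by $\varepsilon2^{-k-2}$. Then $f\in C^\infty$, $\nabla f(0)=\lim\nabla\varphi_k(0)=0$, $\nabla^2f(0)=A$, and the two bounds on $f$ hold.

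The points $x_k+d$ with $d\in D_k$ and $\|d\|\le Kt_k$ have norms between $\tau_kt_k-2t_{k+1}$ and $(K+2)t_k$. We may require this range to lie in $(2R_k,R_{k-1})$, where $f=\varphi_k$. Hence $\nabla f(x_k)=-A_ks_k$, and all gradient differences of cycle $k$, including that along $s_k$, are given exactly by $\tilde A=A_{k+1}$.

Fourth, we follow the run. Start at $x_0$ with $G_0=A_0+\lambda_0r_0r_0^T$. This problem is $\varepsilon$-close if $\lambda_0,t_0,t_1$ are small. We claim that the method reaches $x_k$ with

$$G_k=A_k+\lambda_kr_kr_k^T,\qquad\text{where}\quad\lambda_{k+1}=\beta_k(A_{k+1})^2\lambda_k .\tag{10}$$

Suppose this holds for $k$. Since $s_k\perp r_k$, we have $G_ks_k=A_ks_k=-\nabla f(x_k)$, so the method takes the step $s_k$. Now apply (3) with $\tilde A=A_{k+1}$. Since $Q\tilde As_k=0$, (7) gives $Q(A_k-A_{k+1})Q^T=0$. Then (6) gives (10) for $k+1$.

We have $\beta_k(A)^2\|r_{k+1}\|_H^2=\gamma_k^2\|r_k\|_H^2$. Require $|\beta_k(A_{k+1})/\beta_k(A)-1|\le2^{-k-3}$. Then $\xi_n=\lambda_n\|r_n\|_H^2$ lies between $\xi_0\Gamma_n/2$ and $2\xi_0\Gamma_n$. If $\sqrt{t_{n+1}}$ is at most a sufficiently small multiple of $\Gamma_n$, the bounds in (a) follow from (8) and (10). The requirements $t_k\le(\tau_k/(k+1))^k$ and $t_{k+1}\le t_k^2$ give (4) and $Q$-superlinear convergence.

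For (b), do not pass to the limit. Put $A_k=A$ and $s_k=0$ for $k>n$, and use (9) again. The same induction reaches $x_n=-s_n$ with $\nabla f(x_n)=Ax_n$ and $G_n=A+\lambda_nr_nr_n^T$. Since $x_n$ is parallel to $Hr_n$, we have $G_nx_n=(1+\xi_n)Ax_n$. The next iterate is therefore $\xi_nx_n/(1+\xi_n)$, q.e.d.

The data of every cycle in these runs come from a symmetric matrix. So the examples do not depend on the order of the directions in (2), or on how unsymmetric data would be treated.

## 4. The exact factor of the cyclic sweep

Let $m=\lceil L/p\rceil$. A *cyclic sweep* is a schedule of period $m$ in which each $D_k$ is spanned by $p$ coordinate vectors and $D_0+\dots+D_{m-1}=\mathbb R^L$. We extend it periodically to all integers $k$. The upper bound rests on the following inequality.

*Theorem 3.* Let $I\preceq H\preceq\kappa I$, and let $(u_k)$ be a finitely supported sequence with $u_k\perp D_k$ for a cyclic sweep. Then

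$$\sum_k\langle u_k,u_{k+1}\rangle_H\le\cos\theta(m,\kappa)\sum_k\|u_k\|_H^2 .\tag{11}$$

The proof also works for $m=2$. There $\cos\theta=(\kappa-1)/(\kappa+1)$ is the constant of Wielandt's inequality [14], so (11) extends that inequality to $m$ blocks.

*Proof.* Put $c=\cos\theta$ and $\hat u(\omega)=\sum u_ke^{ik\omega}$. The right side of (11) minus the left side equals

$$\frac1{2\pi}\int_{-\pi}^{\pi}(c-\cos\omega)\|\hat u\|_H^2\,d\omega\ \ge\ \frac1{2\pi}\int_{-\pi}^{\pi}\phi(\omega)\|\hat u\|^2d\omega ,$$

where $\phi=c-\cos\omega$ if this is nonnegative and $\phi=\kappa(c-\cos\omega)$ otherwise.

The last integral splits over the coordinates. Each coordinate is a scalar sequence $(y_k)$ vanishing on a residue class modulo $m$, which after a shift is the class of 0. Thus $\sum_{j=0}^{m-1}\hat y(\omega_j)=0$, where $\omega_j=\omega+2\pi j/m$. It suffices to show that

$$\sum_{j=0}^{m-1}\phi(\omega_j)|\hat y(\omega_j)|^2\ge0\qquad\text{for } 0<|\omega|<\pi/m.$$

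Only the weight $\phi(\omega_0)$ can be negative, and it is so when $x=\cos\omega>c$. By Cauchy's inequality it is then enough to prove

$$(x-c)\sum_{j=1}^{m-1}\frac1{c-\cos\omega_j}\le\frac1\kappa .\tag{12}$$

The $m$ numbers $\cos\omega_j$ are the roots of $T_m(\cdot)-T_m(x)$, where $T_m$ is the Chebyshev polynomial. We evaluate the left side of (12) by taking the logarithmic derivative at $c$. Since $T_m$ is increasing and convex on $[\cos(\pi/m),1]$, the result is

$$1-T_m'(c)\frac{x-c}{T_m(x)-T_m(c)}\le1-T_m'(c)\frac{1-c}{1-T_m(c)}=1-m\tan\frac\theta2\cot\frac{m\theta}2=\frac1\kappa ,$$

q.e.d.

We next describe the extremal profile, for any $m\ge3$. Put $\Lambda=2-2\cos\theta$, so that $\Lambda\le1$, and

$$\rho_j=\frac{\kappa m\tan(\theta/2)}{\sin(m\theta/2)}\cos\big((j-\tfrac m2)\theta\big)-(\kappa-1),\qquad0\le j\le m .$$

By (1), $\rho_0=\rho_m=0$, and $\rho_j=\rho_{m-j}>0$ in between. Summing the cosines gives $\sum\rho_j=m$. Moreover,

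$$2\rho_j-\rho_{j-1}-\rho_{j+1}=\Lambda(\rho_j+\kappa-1)=:2\mu_j>0\qquad(0<j<m).\tag{13}$$

Multiplying by $\rho_j$ and summing, we get

$$\delta^2=\Lambda(\nu+\kappa-1),\qquad\text{where}\quad\delta^2=\frac1m\sum_{j=0}^{m-1}(\rho_{j+1}-\rho_j)^2,\quad\nu=\frac1m\sum_{j=0}^{m-1}\rho_j^2 .\tag{14}$$

Let $J$ run over intervals of integers, with $|J|$ elements, and put $\psi_j=\mu_1+\dots+\mu_j$. Then

$$\rho_j=\sum_{j\in J\subset[1,m-1]}\mu_{|J|},\qquad\rho_{j+1}-\rho_j=\psi_{m-1-j}-\psi_j .\tag{15}$$

Indeed, counting the intervals that start at $j+1$ or end at $j$ shows that the sum has the stated differences. It therefore has the second differences (13), and it vanishes at $0$ and $m$.

From (15), $\sum\mu_\ell=\rho_1$ and $\sum\ell(m-\ell)\mu_\ell=m$. The sequences $\mu_\ell$ and $\ell(m-\ell)$ are similarly ordered, and the latter has mean $m(m+1)/6$. Chebyshev's sum inequality thus gives $\rho_1\le6/m$. The profile is concave and symmetric, so $1\le\max\rho_j\le3$, and its total variation is at least 2. Hence

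$$\frac2m\le\delta\le\rho_1\le\frac6m,\qquad1\le\nu\le3,\qquad\frac4{3\kappa m^2}\le\Lambda\le-\log q\le2\Lambda\le\frac{72}{\kappa m^2}.\tag{16}$$

*Theorem 4.* Consider a cyclic sweep with $m=\lceil L/p\rceil\ge3$, and let $q=q(m,\kappa)$.

(a) On every regular run with $\operatorname{cond}A\le\kappa$,

$$\|B_n-A^{-1}\|\le Cq^n,\qquad\|x_{n+1}-x^*\|\le Cq^n\|x_n-x^*\| .$$

(b) There is an $A$ of condition number $\kappa$ for which both conclusions of Theorem 2 hold with $\Gamma_n=q^n$ and $\tau_n\ge m^{-3/2}$.

In particular, the worst-case factor is exactly $q$, and it is attained with uniformly independent directions.

*Proof.* (a) Scaling the inner product does not change the $Q_k$, so we may assume $I\preceq H\preceq\kappa I$. Let $\ell=n-j\ge2$, and let $r$ satisfy $\Pi_{n,j}r\ne0$. For $j\le k<n$ let $u_k$ be $\Pi_{k+1,j}r$ normalized in the $H$-norm, and put $u_k=0$ otherwise.

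Then $u_k\perp D_k$, and the $\ell-1$ numbers $\langle u_k,u_{k+1}\rangle_H$ are the ratios of successive lengths. By (11) and the inequality of the means, their product is at most $(\ell\cos\theta/(\ell-1))^{\ell-1}$. Hence $\|\Pi_{n,j}\|^2\le Cq^{n-j}$, and (5) gives the first estimate. The second follows from (4) and

$$\|x_{n+1}-x^*\|\le C\big(\|B_n-A^{-1}\|+\|x_n-x^*\|\big)\|x_n-x^*\| .$$

(b) Since $m-1$ blocks cannot span the space, each $D_i$ with $0\le i<m$ contains a coordinate vector $e_i$ lying in no other block. Reading subscripts modulo $m$, put

$$w=\frac1{\sqrt m}\sum_ie_i,\qquad H=I+(\kappa-1)ww^T,\qquad r_{k+1}=\frac1{\sqrt m}\sum_i\rho_{k-i}e_i .$$

Then $r_{k+1}\perp D_k$ and $w^Tr_k=1$. Consequently $\|r_k\|_H^2=\nu+\kappa-1$ and $\|r_{k+1}-r_k\|_H^2=\delta^2$. By (14), $\gamma_k=\cos\theta$. The path is steerable with $\tau_k=\rho_1/\sqrt{m\nu}\ge m^{-3/2}$, so Theorem 2 applies, q.e.d.

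## 5. A lower bound for arbitrary rotating directions

*Theorem 5.* There are absolute constants $L_0$ and $C_0$ with the following property. Let $L\ge L_0$, $m=\lfloor L/p\rfloor\ge3$ and $\kappa\ge1$. For every schedule there is an $A$ of condition number $\kappa$ such that, for all small $\varepsilon$, some $\varepsilon$-close problem has a regular run with factor at least

$$q(m,\kappa)^{\,1+C_0L^{-1/3}} .$$

*Proof.* All constants in this proof are absolute. We construct matrices which behave, in trace, at least as well as the extremal profile. We then apply them to a random vector.

First, we choose nested subspaces. Extend the schedule arbitrarily to negative $k$, and fix a subspace $W$ of dimension $L'=mp\ge3L/4$. To each interval $J$ of integers we assign a subspace $W_J\subset W$ such that

$$\dim W_J=p(m-|J|)_+,\qquad W_J\perp D_k\ \text{ for }k\in J,\qquad W_{J'}\subset W_J\ \text{ for }J\subset J' .$$

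Take $W_\emptyset=W$, choose $W_{\{k\}}$ in $W\cap D_k^\perp$, and continue by induction on the length. If $J=[a,b]$ has length $\ell$ with $2\le\ell\le m$, then $W_{[a,b-1]}$ and $W_{[a+1,b]}$ both have codimension $p$ in $W_{[a+1,b-1]}$. Their intersection has dimension at least $p(m-\ell)$, and we choose $W_J$ in it.

Let $P_J$ be the Euclidean projection of $W$ onto $W_J$, and put

$$M_k=\sum_{J\ni k,\ |J|<m}\mu_{|J|}P_J .$$

This matrix is positive semidefinite, and its range is orthogonal to $D_k$.

Second, we prove that, with $\Delta=M_{k+1}-M_k$,

$$\operatorname{tr}M_k=L',\quad\|M_k\|\le3,\quad\operatorname{tr}M_k^2\ge L'\nu,\quad\operatorname{tr}\Delta^2\le L'\delta^2,\quad\|\Delta\|\le3\delta .\tag{17}$$

There are $\ell$ intervals of length $\ell$ through $k$. So $\operatorname{tr}M_k=p\sum\ell(m-\ell)\mu_\ell=L'$ and $\|M_k\|\le\sum\ell\mu_\ell=m\rho_1/2\le3$.

If $J$ and $J'$ contain $k$, then $\operatorname{tr}P_JP_{J'}\ge\dim W_{J\cup J'}$. This dimension is $p$ times the number of intervals $J''$ of length $m-1$ containing $J\cup J'$. By (15),

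$$\operatorname{tr}M_k^2\ge p\sum_{J''\ni k,\ |J''|=m-1}\Big(\sum_{k\in J\subset J''}\mu_{|J|}\Big)^2=p\sum_j\rho_j^2=L'\nu .$$

Finally, $\Delta=X-Y$, where $X=\sum\mu_\ell P_{[k+1,k+\ell]}$ and $Y=\sum\mu_\ell P_{[k-\ell+1,k]}$. The projections in each sum are nested. So $X$ and $Y$ both have the eigenvalues $\psi_0=0,\psi_1,\dots,\psi_{m-1}=\rho_1$, each $p$ times. This gives $\|\Delta\|\le\rho_1\le3\delta$.

For symmetric matrices with given spectra, $\operatorname{tr}XY$ is at least the sum of the products of oppositely ordered eigenvalues [14]. Hence $\operatorname{tr}\Delta^2\le p\sum_j(\psi_{m-1-j}-\psi_j)^2$, which equals $L'\delta^2$ by (15). This proves (17).

Third, let $w$ be uniformly distributed on the unit sphere of $W$, and put

$$H=I+(\kappa-1)ww^T,\qquad r_{k+1}=M_kw,\qquad\eta=L^{-1/3}.$$

We show that for every $k$

$$\mathbb E(-\log\gamma_k^2)\le(1+C\eta)(-\log q).\tag{18}$$

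Write $\gamma=\gamma_k$, $M=M_{k-1}$, $M'=M_k$ and $\Delta=M'-M$. The numbers $\alpha=w^TMw$ and $\alpha'=w^TM'w$ are almost surely positive. The vectors $y=Mw/\alpha$ and $y'=M'w/\alpha'$ both have component 1 along $w$. Therefore

$$Z:=2-2\gamma\le\frac{\|y'-y\|^2}{\sqrt{(\|y\|^2+\kappa-1)(\|y'\|^2+\kappa-1)}},\qquad y'-y=\frac{\Delta w}{\alpha'}-\frac{(w^T\Delta w)Mw}{\alpha\alpha'} .\tag{19}$$

By Lévy's concentration inequality [15], a symmetric $X$ satisfies

$$\Pr\big(|w^TXw-\operatorname{tr}X/L'|>t\|X\|\big)\le Ce^{-L't^2/C}.$$

The six matrices $M,M',M^2,M'^2,\Delta/\delta,\Delta^2/\delta^2$ have norm at most 9. Let $\Omega$ be the event that all six quadratic forms lie within $\eta$ of their means. Its complement has probability at most $Ce^{-L^{1/3}/C}$.

On $\Omega$, (17) and $\operatorname{tr}\Delta=0$ give $\|y'-y\|\le(1+C\eta)\delta$ and $\|y\|^2,\|y'\|^2\ge(1-C\eta)\nu$. By (14) and (19), $Z\le(1+C\eta)\Lambda$. Since $\Lambda\le1$, for large $L$ we obtain

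$$\gamma\ge\tfrac13\quad\text{and}\quad-\log\gamma^2\le-\log q+C\eta\Lambda\qquad\text{on }\Omega .\tag{20}$$

To control the complement of $\Omega$ uniformly in $m$ and $\kappa$, we need the moment bounds

$$\mathbb EZ^4\le C\Lambda^4,\qquad\mathbb E(\log\gamma^2)^4\le C .\tag{21}$$

For the first, (17) and (19) give $\|y'-y\|\le18\delta/(\alpha\alpha')$. The denominator in the bound for $Z$ is at least $\kappa$, and $\delta^2\le3\kappa\Lambda$. So $Z\le C\Lambda(\alpha\alpha')^{-2}$.

By (17), $M$ has $j\ge L'/5$ eigenvalues of size at least $1/2$. Thus $2\alpha$ is at least the squared length of the projection of $w$ onto a $j$-dimensional subspace. This is a beta variable whose moment of order $-16$ is $\prod_{i=1}^{16}(L'-2i)/(j-2i)$, and this product is bounded for $L\ge L_0$. The same holds for $\alpha'$, and Cauchy's inequality gives the first bound in (21).

For the second we use the Carbery–Wright inequality [16]: for a nonzero polynomial $P$ of degree at most 4 and a standard Gaussian vector $g$,

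$$\Pr\big(|P(g)|\le t\,(\mathbb EP(g)^2)^{1/2}\big)\le Ct^{1/4}.$$

For homogeneous quartics it remains true with $w$ in place of $g$. Indeed, $g=\|g\|w$ with independent factors, $\mathbb E\|g\|^8\ge L'^4$, and $\Pr(\|g\|^2\le2L')\ge1/2$. Apply it to

$$P(w)=\kappa^{-1}\big(\|w\|^2\,w^TMM'w+(\kappa-1)\alpha\alpha'\big).$$

On the sphere, $P=\gamma\|Mw\|_H\|M'w\|_H/\kappa$, so $\alpha\alpha'|\gamma|\le|P|\le9|\gamma|$. By (20), $|P|\ge1/4$ on $\Omega$ for large $L$, whence $\mathbb EP^2\ge1/C$. Therefore $\Pr(|\gamma|\le t)\le Ct^{1/4}$. This proves (21), and it also shows that $\gamma\ne0$ almost surely.

When $Z\le1$ we have $-\log\gamma^2\le2Z$. So (21) gives

$$\mathbb E(\log\gamma^2)^2\le4\,\mathbb EZ^2+C\Pr(Z>1)^{1/2}\le C\Lambda^2 .$$

By Cauchy's inequality, the complement of $\Omega$ contributes at most $C\eta\Lambda$ to the left side of (18). Together with (20) and $\Lambda\le-\log q$, this proves (18).

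By Fatou's lemma there is now a $w$ for which all $\gamma_k\ne0$ and

$$\limsup\Gamma_n^{1/n}\ge q^{1+C\eta}.\tag{22}$$

Fourth, we make the path steerable. Suppose that $D_k\ne D_{k-1}$ for all $k\ge1$. Then the vectors not orthogonal to $D_k$ are dense in $D_{k-1}^\perp$. Perturb each $r_k$ within $D_{k-1}^\perp$, and $r_0$ freely, so that $r_k\not\perp D_k$ and each $\log\gamma_k^2$ changes by at most $2^{-k}$. This preserves (22).

For a general schedule, delete the immediate repetitions and apply the preceding argument. Then reinsert them with $r_{k+1}=r_k$. The inserted factors $\gamma_k=1$ cannot decrease the left side of (22). If only finitely many terms remain after deletion, continue them arbitrarily without repetitions and use the initial part of the resulting path. In that case $\Gamma_n$ is eventually constant.

Theorem 2(a) with $A=H^{-1}$ completes the proof, q.e.d.

In these runs $\sigma_k$ may tend to zero, subject to (4). The slow convergence does not come from amplified difference errors, since (10) holds exactly.

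## 6. Random directions and the role of the imposed direction

*Theorem 6.* Fix a problem with $\operatorname{cond}A\le\kappa$. In each cycle draw $D_k$ uniformly from the $m=\lceil L/p\rceil$ blocks of a cyclic sweep, independently of the past. Then, almost surely on the event that the run is regular, its factor is at most $q_0=1-1/(\kappa m)$.

*Proof.* Scale the inner product so that $I\preceq H\preceq\kappa I$, and put $Q_k=0$ if the run has stopped. Since $Q_kr\perp D_k$, the number

$$\|r\|_H^2-\|Q_kr\|_H^2=\|r-Q_kr\|_H^2$$

is at least the squared Euclidean length of the projection of $r$ onto $D_k$. Its conditional expectation is therefore at least $\|r\|^2/m\ge\|r\|_H^2/(\kappa m)$. Hence $\mathbb E\|\Pi_{n,j}\|^2\le Cq_0^{n-j}$.

For $q_1>q_0$, the sum $\sum_{j\le n}(j+1)^{-2}q_1^{j-n}\|\Pi_{n,j}\|^2$ over all pairs $j\le n$ has finite expectation. So almost surely $\|\Pi_{n,j}\|^2\le C(j+1)^2q_1^{n-j}$ with a random $C$. Apply (5) and let $q_1$ decrease to $q_0$ along a sequence, q.e.d.

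The upper bounds use only $D_k\subset S_k$. They remain valid if $d_1$ is omitted from some updates, with $\sigma_k=1$ in those cycles. If $d_1$ is always omitted and $A=I$, the product of the $Q_k$ over a cyclic sweep vanishes, so the factor is 0 by (5). With $d_1$ included, the worst-case factor is $\cos^2(\pi/m)$. In this case the whole loss is caused by the imposed direction.

Regularity can be secured by omitting $d_1$ whenever $\sigma_k<m^{-3/2}$, a safeguard which never acts in the examples of Theorem 4. The proof of Theorem 1 then gives $\|F_k\|\le C\|x_k-x^*\|$ near $(x^*,A^{-1})$. By the bounded deterioration theorem of [3], nearby starts converge linearly, with $B_k$ staying near $A^{-1}$. The $F_k$ are then summable, and (5) gives $B_k\to A^{-1}$ for cyclic blocks, and almost surely for random ones. Such runs therefore terminate or are regular.

Our lower bounds are worst-case statements, and they do not cover directions chosen from the observed gradients. They concern the operators $B_k$ and, through Theorem 2(b), the error reduction in a single cycle. We have not determined the $R$-order of the iterates.

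### Summary

The geometric convergence of the operators in the quasi-Newtonian family of Frey and Turi is studied for regular runs in dimension $L$, with $p<L/2$ rotating directions per cycle and condition number at most $\kappa$. The worst-case factor of the cyclic sweep is exactly $\cos^2\theta$, where $m\tan(\theta/2)\cot(m\theta/2)=1-1/\kappa$ and $m=\lceil L/p\rceil$.

If $L$ is large and divisible by $p$, no predetermined sequence of directions improves the exponent by more than a factor $1+O(L^{-1/3})$. Thus of the order of $\kappa m^2$ cycles per digit are necessary in the worst case, whereas random directions need $O(\kappa m)$.
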